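\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Modularity Thresholds for Weighted Degree-Corrected Block Models and the Free Energy of Non-Convex Vector Spin Glasses}
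\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential test for the number of communities needs to know how much community structure noise alone can produce. For the leading eigenvalues of a weighted network, Liu and Li obtained a threshold from the first two moments of the weights by scaling the variance profile. We find the exact threshold for modularity, with any number of groups. Under a weighted degree-corrected stochastic block model with diverging degrees, the normalized maximum modularity converges to a constant given by a variational formula. After variance profile scaling, the constant for partitions that split every class of nodes in the same proportions does not depend on the model. The difficulty is that a variance profile need not be positive semidefinite, which makes the problem a non-convex Potts spin glass. We determine the free energy of such models, with a polynomial rate, and deduce that the free energy of mean-field glasses with bounded vector spins converges without any convexity assumption. The proof rests on an inequality of independent interest: the free energy of a Gaussian vector with a transitive symmetry group is a concave function of its covariance.
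\end{abstract}

\section{INTRODUCTION}

To decide whether a network has more than $m$ communities, one fits $m$ communities and measures the structure that is left. Some structure is always left, so the measurement must be compared with what noise would give. For weighted networks, this benchmark should not require a model for the distribution of the weights.

\citet{liuli} constructed such a benchmark for a spectral statistic. Their weighted degree-corrected stochastic block model (DCSBM) specifies only the mean $M$ and the variance profile $V$ of the adjacency matrix $A$. If the diagonal matrix $\Psi$ makes $\Psi V\Psi$ doubly stochastic, then $\Psi^{1/2}(A-M)\Psi^{1/2}$ has norm at most $2+o_P(1)$. An eigenvalue, however, is a relaxation of the quantity of interest, which is the quality of the best partition. The usual measure of this quality is modularity \citep{ng}. We ask two questions. What modularity does noise with variance profile $V$ produce? Does scaling make this value universal, as it does for eigenvalues?

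To see the difficulty, replace the noise by a Gaussian matrix and suppose that $V$ is proportional to a block matrix with entries $v_{st}$. The scores of two partitions then have a covariance of the form $\sum_{s,t}v_{st}\langle R_s,R_t\rangle$, where $R_s$ is their centered confusion matrix on the $s$-th block. The best score is the ground state energy of a multi-species Potts spin glass. The classical theory evaluates it when this quadratic form is convex. But variance profiles have no reason to be positive semidefinite. The profile $\theta_i\theta_j(1-\theta_i\theta_j)$ of a dense binary network with a single community is already indefinite when the $\theta_i$ are not all equal. To our knowledge, even the existence of a limit was open for non-convex models with three or more groups.

We solve this problem as follows.
\begin{enumerate}
\item We prove that $\E\log\sum_x e^{Y_x}$ is concave in the covariance of the Gaussian vector $Y$, over all covariances invariant under a given transitive group (Theorem~\ref{thm:concave}).
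\item We deduce a variational formula for the free energy of multi-species models with any finite number of spin values, convex or not (Theorem~\ref{thm:free}). The limit free energy therefore exists for bounded vector spins (Corollary~\ref{cor:vector}).
\item We obtain the exact null value of modularity in the weighted DCSBM (Theorem~\ref{thm:null}), and its universality after scaling for equitable partitions (Theorem~\ref{thm:scale}).
\end{enumerate}
The first result applies because permutations of the nodes act transitively on the partitions with prescribed group sizes in each block. Concavity is then used twice. It forces the confusion matrices to concentrate, and its tangent plane inequality gives the lower bound on the free energy. No cavity computation is needed.

\subsection{Related Work}
Variance profile scaling was introduced for rank selection by \citet{lzk}; see \citet{brine} for unknown profiles. The link between the modularity of random graphs and spin glasses goes back to \citet{gsa} and \citet{rb}. For Erd\H{o}s--R\'enyi graphs, \citet{ms} found the order of the modularity and \citet{dms} found the constant for bisections. Building on \citet{potts}, \citet{jks} reduced multiway cuts of inhomogeneous graphs to a Potts glass and evaluated it for positive definite kernels.

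For non-convex models, \citet{m21,m23} proved a one-sided bound, and \citet{cm25} showed that the limit, if it exists, is a critical value of an explicit functional. The limit was recently identified for centered Ising spins \citep{cim}, for spherical spins \citep{cm26}, and for Ising spins with external fields \citep{bm}, in the last case by first fixing the magnetization. In all three, each species has a scalar overlap. Theorem~\ref{thm:free} covers matrix overlaps, and its new cases are those with at least three spin values. Our formula has the inf--sup form of \citet{cim}, whose proof rests on the concavity of a functional of one Ising spin. The comparison of balanced multi-species models with one-species models is due to \citet{bs} and \citet{cim}, and the case of bisections in Theorem~\ref{thm:scale} is essentially theirs. See also \citet{ea} for Ising spins on lattices of large dimension.

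Several ideas in the proofs are borrowed. Our upper bound follows the contact point argument of \citet{m21}, and Lemma~\ref{lem:overlap} replaces the synchronization estimate of that paper. Joint convexity was used to identify limits in Bayesian inference by \citet{cmx}. Theorem~\ref{thm:concave} is proved by the method for matrix-valued Brascamp--Lieb inequalities of \citet{raufi} and \citet{ce}. We are not aware of an earlier statement of it. Its precursors include the concavity of the Parisi formula in the squared inverse temperature \citep{ac} and estimates up to constant factors for stationary processes \citep{mp}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the network model and its Gaussian counterpart. Section~\ref{sec:method} defines the statistic and the variational formula. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. Appendix~\ref{app:lemmas} contains supporting lemmas, Appendix~\ref{app:main} the main proofs, and Appendix~\ref{app:concave} the proof of concavity, which can be read on its own.

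\section{WEIGHTED BLOCK MODELS AND GAUSSIAN PARTITION MODELS}
\label{sec:model}

The adjacency matrix $A$ is symmetric, with independent nonnegative entries $A_{ij}$ for $1\le i\le j\le n$. Node $i$ has community $\phi(i)\in[K]$ and degree $d_i=\sum_jA_{ij}$. We write
\[
M_{ij}=\E A_{ij}=\theta_i\theta_jB_{\phi(i)\phi(j)},\qquad V_{ij}=\Var(A_{ij}).
\]
\citet{liuli} take $V_{ij}=\nu(M_{ij})$ for a variance function $\nu$. We allow this relation but do not require it.

For the Gaussian counterpart, fix integers $L,r$ and split the nodes into \emph{classes} $I_1,\dots,I_L$. A \emph{labeling} is a vector $\sigma\in\{e_1,\dots,e_r\}^n$, where $e_1,\dots,e_r$ is the standard basis of $\R^r$. The \emph{overlap} $R(\sigma,\sigma')=(R_s)_{s\le L}$ of two labelings and the \emph{type} $\mu=(\mu_s)_{s\le L}$ of $\sigma$ are
\[
R_s=\frac1n\sum_{i\in I_s}\sigma_i\sigma_i'^{\top},\qquad \mu_s=\frac1n\sum_{i\in I_s}\sigma_i .
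\]
A type is a probability vector on $[L]\times[r]$ with $n\mu$ integral, and it determines the class proportions $\pi_s=\one^\top\mu_s$. Let $\Sigma_n(\mu)$ be the set of labelings of type $\mu$. On this set, $R(\sigma,\sigma)$ equals $D_\mu=(\diag\mu_s)_{s\le L}$. For a centered Gaussian process $H$ with
\begin{equation}\label{eq:cov}
\E H(\sigma)H(\sigma')=n\,\xi(R(\sigma,\sigma')),
\end{equation}
define the free energy
\[
f_n(\xi,\mu)=\frac1n\E\log\sum_{\sigma\in\Sigma_n(\mu)}e^{H(\sigma)} .
\]

We write $\bS$ for the space of $L$-tuples of symmetric $r\times r$ matrices, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Products and the semidefinite order $\preceq$ are taken blockwise. A tuple acts on $\sigma_i$ through the block of the class containing $i$.

\section{METHODOLOGY}
\label{sec:method}

\subsection{Stepwise Modularity}
In step $m$, apply any clustering method to obtain fitted communities $\hat\phi:[n]\to[m]$. Given a labeling $\sigma$ with $r\ge2$ groups, let $\bar\sigma_c$ be the average of $\sigma_i$ over the fitted community $c$, with weights $d_i$ (equal weights if these all vanish). Put $\hat y_i=\sigma_i-\bar\sigma_{\hat\phi(i)}$ and
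\[
Q_m(\sigma)=\sum_{i,j}A_{ij}\,\hat y_i^\top\hat y_j,\qquad T_{n,m}=\frac{1}{n\sqrt d}\max_\sigma Q_m(\sigma),
\]
where $d$ is the degree scale in Assumption~\ref{ass:net}. We allow $r=\infty$, meaning that the number of groups is unrestricted. For $m=1$,
\[
Q_1(\sigma)=\sum_{i,j}\Big(A_{ij}-\frac{d_id_j}{\sum_ld_l}\Big)\one\{\sigma_i=\sigma_j\}
\]
is the Newman--Girvan modularity multiplied by $\sum_l d_l$. The procedure stops at the first $m$ for which $T_{n,m}$ falls below a threshold.

\subsection{The Variational Formula}
Fix $k\ge1$ and put $w=1/(k+1)$. Given a function $X_k$ of independent standard Gaussian vectors $z_1,\dots,z_k$, define
\begin{equation}\label{eq:rec}
X_{\ell-1}=\frac1{\ell w}\log\E_{z_\ell}e^{\ell wX_\ell}\quad(\ell=k,\dots,1),\qquad \mathcal R_k[X_k]=X_0 .
\end{equation}
For $\tau=(\tau_1,\dots,\tau_k)\in\bS^k$ with all $\tau_\ell\succeq0$, and with $z_\ell\in\R^r$, let
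\[
\Phi_\mu(\tau)=\sum_{s=1}^L\inf_{\lambda\in\R^r}\Big\{\pi_s\,\mathcal R_k\Big[\log\sum_{a=1}^r\exp\Big(\lambda_a+\sum_{\ell=1}^ke_a^\top\tau_{\ell,s}^{1/2}z_\ell\Big)\Big]-\lambda^\top\mu_s\Big\}.
\]
Let $\mathcal C_k(\mu)$ be the set of $p\in\bS^k$ with $0\preceq p_1\preceq\dots\preceq p_k\preceq D_\mu$. For such $p$, put
\[
\chi_\ell(p)=D_\mu-w\sum_{j=\ell}^kp_j,\qquad \Xi(p)=\xi(D_\mu)-w\sum_{\ell=1}^k\xi(p_\ell),
\]
and note that $0\preceq\chi_\ell(p)\preceq D_\mu$. Finally, define
\begin{equation}\label{eq:formula}
\begin{aligned}
S_\mu(p)&=\sup_{\tau}\Big\{\Phi_\mu(\tau)-\frac12\sum_{\ell=1}^k\langle\chi_\ell(p),\tau_\ell\rangle\Big\},\\
\cP_k(\xi,\mu)&=\inf_{p\in\mathcal C_k(\mu)}\Big\{S_\mu(p)+\frac12\Xi(p)\Big\}.
\end{aligned}
\end{equation}
This is a finite-dimensional problem that does not involve $n$.

\section{MAIN RESULTS}
\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:xi}
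The function $\xi$ is continuously differentiable, and \eqref{eq:cov} defines a covariance for every $n$ and every choice of classes. The gradient of its restriction to $\bS$ satisfies $0\preceq\nabla\xi(a)\preceq\nabla\xi(b)$ whenever $0\preceq a\preceq b$.
\end{assumption}

No convexity is assumed. Regard $R$ as a block diagonal matrix. Then the assumption holds for every mixed model
\begin{equation}\label{eq:mixed}
\xi(R)=\sum_{j\ge1}\langle \mathsf C_j,R^{\otimes j}\rangle,\qquad \mathsf C_j\succeq0,
\end{equation}
whose series converges absolutely everywhere, because tensor products of positive semidefinite matrices are monotone in each factor.

\begin{assumption}\label{ass:net}
The network satisfies the following conditions.
\begin{itemize}
\item {[Node features]} Node $i$ has a feature $\omega_i$ in a compact metric space $\Omega$, and the empirical law of the features converges to $\mathfrak m$. The community is a continuous function of the feature, and each community has positive $\mathfrak m$-measure.
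\item {[Mean]} The matrix $B$ is fixed, with positive entries. We have $\theta_i=\sqrt{d/n}\,\vartheta(\omega_i)$ with $\vartheta$ continuous and positive, $d\to\infty$ and $d=O(n)$.
\item {[Variance]} Uniformly in $i,j$, we have $V_{ij}=\frac dn\big(v(\omega_i,\omega_j)+o(1)\big)$, where $v\ge0$ is symmetric and continuous.
\item {[Lindeberg condition]} For every $\epsilon>0$, the matrix $W=(A-M)/\sqrt d$ satisfies $\sum_{i,j}\E[W_{ij}^2\one\{|W_{ij}|>\epsilon\}]=o(n)$.
\end{itemize}
\end{assumption}

The last condition holds if $\E|A_{ij}-M_{ij}|^3\le CM_{ij}$, and hence under the Bernstein condition of \citet{liuli}. The degrees may diverge arbitrarily slowly.

\subsection{The Free Energy}

\begin{theorem}[Concavity]\label{thm:concave}
Let a group act transitively on a finite set $\cX$. On the cone of covariance matrices $\Gamma$ that are invariant under this action, the function
\[
\Gamma\mapsto\E\log\sum_{x\in\cX}e^{Y_x},\qquad Y\sim N(0,\Gamma),
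\]
is concave.
\end{theorem}

\begin{theorem}[Free Energy]\label{thm:free}
Under Assumption~\ref{ass:xi}, for every $n$, every type $\mu$ and every $1\le k\le n^{1/6}$,
\begin{equation}\label{eq:main}
|f_n(\xi,\mu)-\cP_k(\xi,\mu)|\le Ck^{-1/2},
\end{equation}
where $C$ depends only on $L$, $r$ and a bound on $|\xi|+|\nabla\xi|$ over the unit ball. The limit $\cP=\lim_k\cP_k$ exists for rational $\mu$, extends continuously to all probability vectors $\mu$, and satisfies
\[
|f_n(\xi,\mu)-\cP(\xi,\mu)|\le Cn^{-1/12}.
\]
\end{theorem}

\begin{corollary}[Vector Spins]\label{cor:vector}
Let $P$ be a compactly supported probability measure on $\R^D$, and let $\xi_0$ be a function of $D\times D$ matrices of the form \eqref{eq:mixed}. Let $H$ be centered Gaussian with covariance $n\xi_0(n^{-1}\sum_ix_ix_i'^\top)$. Then $n^{-1}\E\log\int e^{H}dP^{\otimes n}$ converges. If $P$ is supported on the columns of a $D\times r$ matrix $U$, with positive masses $P_a$, the limit is
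\[
\max_\mu\Big\{\cP(\xi,\mu)+\sum_{a}\mu_a\log P_a\Big\},\qquad L=1,\quad\xi(R)=\xi_0(URU^\top).
\]
\end{corollary}

We will use the ground state energy $\cE(\xi,\mu)=\lim_{\beta\to\infty}\beta^{-1}\cP(\beta^2\xi,\mu)$. Appendix~\ref{app:free} shows that this limit exists, with error at most $\beta^{-1}\log r$.

\subsection{Modularity Thresholds}
First let $\Omega=[L]$ be finite, with classes $I_s=\{i:\omega_i=s\}$. For a probability vector $\mu$, put
\[
J_s=I-\frac{\sum_{t\sim s}\vartheta(t)\mu_t}{\sum_{t\sim s}\vartheta(t)\pi_t}\one^\top,\qquad
\xi_\mu(R)=2\sum_{s,t}v(s,t)\langle J_sR_sJ_s^\top,J_tR_tJ_t^\top\rangle,
\]
where $t\sim s$ means that the two classes lie in the same community. Define
\[
\mathsf T_r=\max\big\{\cE(\xi_\mu,\mu):\ \one^\top\mu_s=\mathfrak m(\{s\})\text{ for all }s\big\}.
\]
For general $\Omega$, cut it into finitely many cells with $\mathfrak m$-null boundaries, each inside one community, and collapse each cell to one of its points. Then $\mathsf T_r$ is the limit of the resulting values as the diameters tend to zero. Put $\mathsf T_\infty=\sup_r\mathsf T_r$.

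\begin{theorem}[Null Case]\label{thm:null}
Let Assumption~\ref{ass:net} hold, and let $2\le r\le\infty$. Then $\mathsf T_r$ is well defined and finite. If $m=K$ and $\hat\phi$ misclassifies a fraction $o_P(d^{-1/4})$ of the nodes, then $T_{n,m}\stackrel{P}{\longrightarrow}\mathsf T_r$.
\end{theorem}

\begin{theorem}[Underfitting Case]\label{thm:under}
Let Assumption~\ref{ass:net} hold with $B$ positive definite. If $m<K$, then $T_{n,m}\stackrel{P}{\longrightarrow}\infty$ for every clustering method.
\end{theorem}

Under the hypotheses of both theorems, every fixed threshold above $\mathsf T_r$ selects $K$ consistently, and no fixed threshold below it does. The condition on $\hat\phi$ is vacuous for $K=1$. In that case, with $B=1$, the maximum Newman--Girvan modularity equals $(\mathsf T_\infty+o_P(1))(\int\vartheta\,d\mathfrak m)^{-2}d^{-1/2}$.

Our last result concerns scaling. Given a probability vector $\kappa\in\R^r$, call $\sigma$ \emph{$\kappa$-equitable} if $\|\sum_{i\in I_s}(\sigma_i-\kappa)\|_\infty\le1$ for every class $s$. With $J=I-\kappa\one^\top$ and $L=1$, put
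\[
\xi_\kappa(R)=2|JRJ^\top|^2,\qquad \mathsf U(\kappa)=\cE(\xi_\kappa,\kappa).
\]

\begin{theorem}[Variance Profile Scaling]\label{thm:scale}
Let Assumption~\ref{ass:net} hold with $\Omega$ finite and $v>0$, and suppose that $V_{ij}$ depends only on the classes of $i$ and $j$. Let $\Psi=\diag(\psi_1,\dots,\psi_n)$ be the positive diagonal matrix that makes $\Psi V\Psi$ doubly stochastic. Then
\[
\frac1n\max_{\sigma\ \kappa\text{-equitable}}\ \sum_{i,j}(\Psi^{1/2}A\Psi^{1/2})_{ij}(\sigma_i-\kappa)^\top(\sigma_j-\kappa)\stackrel{P}{\longrightarrow}\mathsf U(\kappa).
\]
\end{theorem}

Thus $\mathsf U(\kappa)$ plays for partitions the role that $2$ plays for eigenvalues. It does not depend on the communities, the degrees, the variance profile or the weight distribution. For bisections it is the Parisi constant $0.7632\ldots$ \citep{dms}.

\section{DISCUSSION}
\label{sec:disc}
Two moments of the weights determine the null value of modularity, and \eqref{eq:formula} evaluates it whether or not the variance profile is positive semidefinite. The results are of first order, so they give thresholds but not a limiting null distribution. We also give no efficient algorithm for maximizing $Q_m$. A heuristic maximizer can only lower the statistic, so the threshold remains valid under the null.

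Three questions remain open here. We do not know whether equitability can be dropped from Theorem~\ref{thm:scale}. Our proof uses symmetry within classes, so it does not cover variance profiles supported on a sparse graph such as a lattice. Finally, we have not shown that the limit in Corollary~\ref{cor:vector} agrees with the viscosity solution proposed by \citet{m21,m23}.

\appendix

\section{SUPPORTING LEMMAS}
\label{app:lemmas}

\subsection{Comparison Estimates}
The first two lemmas are standard.

\begin{lemma}[\citet{chat}]\label{lem:compare}
Let $Y,Y'$ be centered Gaussian vectors indexed by $\cX$ whose covariances differ entrywise by at most $\Delta$. Then
\[
\Big|\E\log\sum_x e^{Y_x}-\E\log\sum_x e^{Y'_x}\Big|\le\Delta,\qquad |\E\max Y-\E\max Y'|\le2\sqrt{\Delta\log|\cX|}.
\]
The first bound also holds for integrals against a probability measure in place of sums.
\end{lemma}

\begin{proof}
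Along $\sqrt uY+\sqrt{1-u}\,Y'$, with $Y,Y'$ independent, Gaussian integration by parts bounds the derivative by $\Delta$. For the second bound, apply the first to $\beta Y,\beta Y'$ and optimize $\beta\Delta+\beta^{-1}\log|\cX|$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W$ be symmetric, with independent centered upper-triangular entries of variance $O(1/n)$ that satisfy the Lindeberg condition.
\begin{enumerate}
\item[(a)] For fixed $\delta\in(0,1]$, with probability tending to one, $|u^\top Wu'|\le C\sqrt\delta\,n$ for all $u,u'\in[-1,1]^n$ with $\|u'\|_1\le\delta n$. The constant $C$ does not depend on $\delta$.
\item[(b)] Let $W^{\rm G}$ be Gaussian with the same variances. For any deterministic family of at most $r^n$ matrices $c$ with entries in $[-2,2]$,
\[
\max_c\langle W,c\rangle=\E\max_c\langle W^{\rm G},c\rangle+o_P(n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Truncate the entries at $\sqrt\delta$ and center them. By the Lindeberg condition, the absolute values of the changes have expected sum $o(n)$. By convexity it suffices to consider $u\in\{\pm1\}^n$ and $u'\in\{0,\pm1\}^n$ with at most $\lceil\delta n\rceil$ nonzero entries. For each of these at most $6^n$ pairs, the sum has variance $O(\delta n)$ and summands $O(\sqrt\delta)$. Bernstein's inequality and a union bound give the claim.

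(b) The function $\beta^{-1}\log\sum_ce^{\beta\langle W,c\rangle}$ is within $\beta^{-1}n\log r$ of the maximum. Its second and third derivatives in one entry are $O(\beta)$ and $O(\beta^2)$. Replacing the entries by Gaussians one at a time changes its mean by at most
\[
C\beta\sum_{i,j}\E[W_{ij}^2\one\{|W_{ij}|>\epsilon\}]+C\beta^2(\epsilon n+\sqrt n).
\]
Divide by $n$ and let $n\to\infty$, $\epsilon\to0$, $\beta\to\infty$ in this order. Finally, the maximum has variance $O(n)$ by the Efron--Stein inequality.
\end{proof}

\subsection{The Enriched Free Energy}
Fix $n$, a type $\mu$ and $k$, and let Assumption~\ref{ass:xi} hold. Let $z_{i\ell}\in\R^r$ be standard Gaussian vectors, independent of each other and of $H$. Put $z_\ell=(z_{i\ell})_{i\le n}$, and include in $z_1$ also a standard Gaussian vector of which $H$ is a linear function. For $t\ge0$ and $\tau_\ell\succeq0$, define
\[
\cH(\sigma)=\sqrt t\,H(\sigma)+\sum_{\ell=1}^k\sum_{i=1}^n\sigma_i^\top\tau_\ell^{1/2}z_{i\ell},\qquad X_k=\log\sum_{\sigma\in\Sigma_n(\mu)}e^{\cH(\sigma)}.
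\]
Define $X_\ell$ by \eqref{eq:rec}, and put $F_n(t,\tau)=X_0/n$. Each $X_\ell$ is Lipschitz in the Gaussian variables, which justifies the differentiations below. The function $F_n$ is continuous, and it is smooth where $t>0$ and all $\tau_\ell\succ0$.

Let $\cF_\ell$ be generated by $z_1,\dots,z_\ell$, and let $\cF_{k+1}$ include $\sigma$ as well. Define a law $\mathbb Q$ as follows. Given $\cF_{\ell-1}$, the vector $z_\ell$ has density $e^{\ell w(X_\ell-X_{\ell-1})}$ with respect to the Gaussian law. Given $\cF_k$, the labeling $\sigma$ has probability $e^{\cH(\sigma)-X_k}$. We write $h^{[\ell]}=\EQ[h\mid\cF_\ell]$.

Let $R^{(\ell)}=R(\sigma,\sigma')$, where $\sigma$ and $\sigma'$ come from two copies of $\mathbb Q$ that share $z_1,\dots,z_\ell$ and are conditionally independent given $\cF_\ell$. Extending $R$ bilinearly, put
\[
Z_\ell=R(\sigma^{[\ell]},\sigma^{[\ell]})=\EQ[R^{(\ell)}\mid\cF_\ell],\qquad p_\ell(t,\tau)=\EQ Z_\ell .
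\]
By Jensen's inequality, $p(t,\tau)\in\mathcal C_k(\mu)$.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(a)] Replace $\cH$ by $\cH+uh$, where $h(\sigma,z)$ is affine in $z$. At $u=0$, we have $\partial_uX_\ell=h^{[\ell]}$ and $\partial_u^2X_\ell\ge w\Var_{\mathbb Q}(h\mid\cF_\ell)$.
\item[(b)] If $t>0$ and all $\tau_\ell\succ0$, then
\[
\nabla_{\tau_\ell}F_n=\frac12\chi_\ell(p(t,\tau)),\qquad \partial_tF_n=\frac12\Big(\xi(D_\mu)-w\sum_{\ell=1}^k\EQ\xi(R^{(\ell)})\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiating \eqref{eq:rec} and using downward induction gives the first formula, as well as
\[
\partial_u^2X_\ell=\sum_{j=\ell+1}^{k+1}jw\,\EQ\big[(h^{[j]}-h^{[j-1]})^2\mid\cF_\ell\big].
\]

(b) Write $\cH=\sum_\ell a_\ell(\sigma)^\top z_\ell$. Given $\cF_{\ell-1}$, the density of $(z_\ell,\dots,z_k,\sigma)$ with respect to the Gaussian and counting measures is proportional to $\exp(\cH-w\sum_{j=\ell}^kX_j)$. Integration by parts in $z_\ell$ gives, for any vector function $g(\sigma)$,
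\begin{equation}\label{eq:ibp}
(g^\top z_\ell)^{[\ell-1]}=\Big(g^\top a_\ell-w\sum_{j=\ell}^k(g^{[j]})^\top a_\ell^{[j]}\Big)^{[\ell-1]}.
\end{equation}
Applying this with $\ell=1$ to $\partial_tX_0=\EQ H(\sigma)/(2\sqrt t)$ gives the second formula.

For the first, fix $b\in\bS$ and let $h=\sum_i\sigma_i^\top b\,\tau_\ell^{-1/2}z_{i\ell}$. Adding $uh$ to $\cH$ has the same effect on $X_0$ as replacing $\tau_\ell$ by
\begin{equation}\label{eq:path}
\tau_\ell+2ub+u^2b\tau_\ell^{-1}b .
\end{equation}
By \eqref{eq:ibp},
\begin{equation}\label{eq:U}
h^{[\ell-1]}=n\langle b,D_\mu-U_\ell\rangle,\qquad U_\ell=w\sum_{j=\ell}^kZ_j^{[\ell-1]}.
\end{equation}
Hence $2n\langle\nabla_{\tau_\ell}F_n,b\rangle=\EQ h=n\langle b,\chi_\ell(p(t,\tau))\rangle$.
\end{proof}

\begin{lemma}\label{lem:initial}
For every $\tau$, we have $0\le\Phi_\mu(\tau)-F_n(0,\tau)\le Lr\log(n+1)/(nw)$.
\end{lemma}

\begin{proof}
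Discard empty classes. If $e_a^\top\mu_s=0$, remove the label $a$ from class $s$; this corresponds to $\lambda_a\to-\infty$ and changes neither side. By Jensen's inequality, the value of $\mathcal R_k$ in the definition of $\Phi_\mu$ is at least $\max_a\lambda_a$. Each infimum is therefore attained, at some $\lambda_s$.

Consider the system without the type constraint and with energy $\cH+\sum_s\sum_{i\in I_s}\lambda_s^\top\sigma_i$. Denote its recursion by $X'_\ell$ and its law by $\mathbb Q'$. It factorizes over the nodes, so $X_0'=n\Phi_\mu(\tau)+n\sum_s\lambda_s^\top\mu_s$. By the optimality of $\lambda_s$, under $\mathbb Q'$ the labels are independent, with law $\mu_s/\pi_s$ on $I_s$. An integral mean of a multinomial distribution is a mode, so $\mathbb Q'(\Sigma_n(\mu))\ge(n+1)^{-Lr}$.

Put $\Delta_\ell=X_\ell+n\sum_s\lambda_s^\top\mu_s-X'_\ell$. Then $e^{\Delta_k}=\mathbb Q'(\Sigma_n(\mu)\mid\cF_k)$, all $\Delta_\ell\le0$, and
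\[
e^{\ell w\Delta_{\ell-1}}=\E_{\mathbb Q'}[e^{\ell w\Delta_\ell}\mid\cF_{\ell-1}]\ge\E_{\mathbb Q'}[e^{(\ell+1)w\Delta_\ell}\mid\cF_{\ell-1}].
\]
Iterating gives $1\ge e^{w\Delta_0}\ge\mathbb Q'(\Sigma_n(\mu))$. Since $\Delta_0=n(F_n(0,\tau)-\Phi_\mu(\tau))$, the claim follows.
\end{proof}

We need two classical facts. For leaves $\alpha,\alpha'$ of a rooted tree of depth $k$, write $\alpha|\ell$ for the ancestor at depth $\ell$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor. Let $(\rho_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle probability cascade with parameters $w,2w,\dots,kw$.
\begin{enumerate}
\item[(R1)] \citep[Theorem 2.9]{book} Attach an independent copy of $z_\ell$ to each vertex at depth $\ell$, and let $X_k(\alpha)$ be $X_k$ evaluated along the path to $\alpha$. Then $X_0=\E\log\sum_\alpha\rho_\alpha e^{X_k(\alpha)}$.
\item[(R2)] \citep{bk} On $[N]^k$, take the probability weights
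\[
\rho^N_\alpha\propto e^{G(\alpha)},\qquad G(\alpha)=\sqrt{2\log N}\sum_{\ell=1}^k\frac{g_{\alpha|\ell}}{\ell w},
\]
with independent standard Gaussians $g$ on the vertices. Sample leaves $\alpha^1,\alpha^2,\dots$ independently from $\rho^N$. As $N\to\infty$ along powers of two, the array $(\alpha^a\wedge\alpha^b)$ converges in finite-dimensional distributions to the corresponding array for $\rho$.
\end{enumerate}

\beg\begin{lemma}\label{lem:joint}
The function $F_n$ is jointly concave in $(t,\tau)$.
\end{lemma}

\begin{proof}
Let $\cH_\alpha$ be $\cH$ evaluated along the path to $\alpha$. On $\Sigma_n(\mu)\times[N]^k$, the Gaussian vector $G(\alpha)+\cH_\alpha(\sigma)$ has covariance
\[
\E G(\alpha)G(\alpha')+nt\,\xi(R)\one\{\alpha\wedge\alpha'\ge1\}+n\sum_{\ell\le\alpha\wedge\alpha'}\langle\tau_\ell,R\rangle,\qquad R=R(\sigma,\sigma').
\]
This is affine in $(t,\tau)$. It is invariant under permutations within classes and automorphisms of the tree, which together act transitively. Apply Theorem~\ref{thm:concave} and subtract the constant $\E\log\sum_\alpha e^{G(\alpha)}$. We find that $\E\log\sum_\alpha\rho^N_\alpha e^{X_k(\alpha)}$ is concave in $(t,\tau)$.

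It remains to show that this converges to $X_0$. Let $\widetilde X$ be $X_k$ clipped to $[-b,b]$. By Jensen's and the Cauchy--Schwarz inequalities, replacing $X_k$ by $\widetilde X$ changes the expectation by at most $\|e^{X_k}-e^{\widetilde X}\|_2\|e^{|X_k|}\|_2$, for any weights independent of the $z$'s. This tends to zero as $b\to\infty$. On $[e^{-b},e^b]$, approximate the logarithm uniformly by polynomials. The $j$-th moment of $\sum_\alpha\rho_\alpha^Ne^{\widetilde X(\alpha)}$ is the expectation of a fixed function of the array of $j$ sampled leaves. Now apply (R2) and (R1).
\end{proof}

\begin{lemma}[Overlap Concentration]\label{lem:overlap}
If $t>0$ and $\tau_\ell\succeq w^2I$ for all $\ell$, then
\[
w\sum_{\ell=1}^k\EQ|R^{(\ell)}-p_\ell(t,\tau)|^2\le8w+\frac{C}{nw^5},
\]
where $C$ depends only on $L$ and $r$.
\end{lemma}

\begin{proof}
Put $\delta_\ell=n^{-1}\EQ|\sigma^{[\ell]}-\sigma^{[\ell-1]}|^2$, so that $\sum_{\ell=1}^{k+1}\delta_\ell\le1$. We bound the three terms of the orthogonal decomposition
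\[
R^{(\ell)}-p_\ell=(R^{(\ell)}-Z_\ell)+(Z_\ell-Z_\ell^{[\ell-1]})+(Z_\ell^{[\ell-1]}-p_\ell).
\]

\emph{First term.} We use a covariance bound familiar from stochastic localization \citep[see][]{em}:
\begin{equation}\label{eq:loc}
\EQ\big[\Cov_{\mathbb Q}(\sigma\mid\cF_{\ell+1})\mid\cF_\ell\big]\preceq w^{-4}I_{nr}.
\end{equation}
For $\ell=k$ the left side vanishes. For $\ell<k$, the conditional log-density of $z_{\ell+1}$ is $(\ell+1)wX_{\ell+1}-|z_{\ell+1}|^2/2$ up to a constant. The expected Hessian of a log-density is minus a Fisher information matrix. Hence
\[
(\ell+1)w\,\EQ[\nabla^2_{z_{\ell+1}}X_{\ell+1}\mid\cF_\ell]\preceq I .
\]
By Lemma~\ref{lem:calculus}(a), $\nabla^2_{z_{\ell+1}}X_{\ell+1}\succeq w\,\tau_{\ell+1}^{1/2}\Cov_{\mathbb Q}(\sigma\mid\cF_{\ell+1})\tau_{\ell+1}^{1/2}$. This proves \eqref{eq:loc}.

Now write $R^{(\ell)}-Z_\ell=R(\sigma-\sigma^{[\ell]},\sigma')+R(\sigma^{[\ell]},\sigma'-\sigma^{[\ell]})$. Up to transposition, each summand has the form $R(\sigma-\sigma^{[\ell]},u)$. Here $|u_i|\le1$, and given $\cF_\ell$ the vector $u$ is independent of the copy that produces $\sigma$. Split $\sigma-\sigma^{[\ell]}$ into the orthogonal increments $\sigma^{[\ell+1]}-\sigma^{[\ell]}$ and $\sigma-\sigma^{[\ell+1]}$. The first contributes at most $\delta_{\ell+1}$ to the second moment, by the Cauchy--Schwarz inequality. The second contributes at most $r/(nw^4)$, by \eqref{eq:loc} applied to each matrix entry. Thus
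\[
\EQ|R^{(\ell)}-Z_\ell|^2\le4\delta_{\ell+1}+4r/(nw^4).
\]

\emph{Second term.} Since $Z_{\ell-1}$ is $\cF_{\ell-1}$-measurable,
\[
\EQ|Z_\ell-Z_\ell^{[\ell-1]}|^2\le\EQ|Z_\ell-Z_{\ell-1}|^2\le4\delta_\ell .
\]

\emph{Third term.} Take $b\in\bS$ with $|b|=1$, and let $h$ be as in \eqref{eq:U}. Differentiate twice along \eqref{eq:path}. By Lemmas~\ref{lem:calculus} and~\ref{lem:joint},
\[
w\Var_{\mathbb Q}(h)\le\partial_u^2X_0=4n\nabla^2_{\tau_\ell}F_n[b,b]+n\langle\chi_\ell(p),b\tau_\ell^{-1}b\rangle\le nw^{-2}.
\]
Use \eqref{eq:U} and sum over an orthonormal basis of $\bS$ to get $\EQ|U_\ell-\EQ U_\ell|^2\le C/(nw^3)$. With $U_{k+1}=0$, we have $wZ_\ell^{[\ell-1]}=U_\ell-U_{\ell+1}^{[\ell-1]}$. Therefore
\[
\EQ|Z_\ell^{[\ell-1]}-p_\ell|^2\le C/(nw^5).
\]
Adding the three bounds and summing over $\ell$ proves the lemma.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}
\label{app:main}

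\subsection{Proof of Theorem~\ref{thm:free}}
\label{app:free}
Let $\mathcal D=\{\tau:\tau_\ell\succeq w^2I\text{ for all }\ell\}$ and $\tau^0=(w^2I,\dots,w^2I)$. Since $k\le n^{1/6}$ and $\xi$ is Lipschitz on the unit ball, Lemmas~\ref{lem:calculus} and~\ref{lem:overlap} give
\begin{equation}\label{eq:HJ}
\big|\partial_tF_n(t,\tau)-\tfrac12\Xi(p(t,\tau))\big|\le C\sqrt w\qquad(t>0,\ \tau\in\mathcal D).
\end{equation}
The error in Lemma~\ref{lem:initial} is also at most $C\sqrt w$.

We have $F_n(1,0)=(nw)^{-1}\log\E(\sum_\sigma e^{H(\sigma)})^w$. By Jensen's inequality and Gaussian concentration, this lies between $f_n$ and $f_n+w\xi(D_\mu)/2$. The gradient formula gives $0\le F_n(1,\tau^0)-F_n(1,0)\le kw^2/2$. Hence
\begin{equation}\label{eq:end}
f_n\le F_n(1,\tau^0)\le f_n+Cw .
\end{equation}

\paragraph{Lower bound.} Let $p=p(1,\tau^0)$. By Lemma~\ref{lem:joint}, $F_n$ lies below its tangent plane at $(1,\tau^0)$. For every $\tau$, therefore,
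\[
F_n(0,\tau)\le F_n(1,\tau^0)-\partial_tF_n(1,\tau^0)+\frac12\sum_\ell\langle\chi_\ell(p),\tau_\ell-\tau_\ell^0\rangle .
\]
Use $\chi_\ell(p)\succeq0$, Lemma~\ref{lem:initial}, \eqref{eq:HJ} and \eqref{eq:end}, and take the supremum over $\tau$. This gives
\[
\cP_k\le S_\mu(p)+\tfrac12\Xi(p)\le f_n+C\sqrt w .
\]

\paragraph{Upper bound.} Fix any $p\in\mathcal C_k(\mu)$ with $S_\mu(p)<\infty$, and define
\[
\Lambda(t)=\max_{\tau\in\mathcal D}\Big\{F_n(t,\tau)-\frac12\sum_\ell\langle\chi_\ell(p)+wI,\tau_\ell\rangle\Big\},\qquad0\le t\le1 .
\]
Since $|\partial_tF_n|\le C$, the expression in braces is at most $S_\mu(p)+C-\frac w2\sum_\ell\tr\tau_\ell$. So the maximum is attained, and $\Lambda$ is Lipschitz.

Let $t\in(0,1)$ be a point of differentiability of $\Lambda$, let $\tau$ be a maximizer, and put $p'=p(t,\tau)$. Then $\Lambda'(t)=\partial_tF_n(t,\tau)$. Adding a positive semidefinite matrix to $\tau_\ell$ keeps $\tau$ in $\mathcal D$. Optimality thus gives $\chi_\ell(p')\preceq\chi_\ell(p)+wI$, that is,
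\[
w\sum_{j\ge\ell}(p'_j-p_j)\succeq-wI\qquad\text{for all }\ell .
\]
Put $b_\ell=\int_0^1\nabla\xi((1-u)p_\ell+up'_\ell)\,du$ and $b_0=0$. By Assumption~\ref{ass:xi}, $b_\ell\succeq b_{\ell-1}$. Summation by parts gives
\[
\Xi(p)-\Xi(p')=w\sum_\ell\langle b_\ell,p'_\ell-p_\ell\rangle=\sum_\ell\Big\langle b_\ell-b_{\ell-1},\,w\sum_{j\ge\ell}(p'_j-p_j)\Big\rangle\ge-w\tr b_k .
\]
By \eqref{eq:HJ}, $\Lambda'(t)\le\frac12\Xi(p)+C\sqrt w$ for almost every $t$. Moreover, $\Lambda(0)\le S_\mu(p)$ by Lemma~\ref{lem:initial}, and $\Lambda(1)\ge f_n-Cw$ by evaluating at $\tau^0$. Integrating, we obtain
\[
f_n\le S_\mu(p)+\tfrac12\Xi(p)+C\sqrt w .
\]
Taking the infimum over $p$ completes the proof of \eqref{eq:main}.

\paragraph{Limits and continuity.} For rational $\mu$, apply \eqref{eq:main} with two values of $k$ and one large $n$. This shows that $\cP_k$ is Cauchy and that $|\cP_k-\cP|\le Ck^{-1/2}$. The choice $k=\lfloor n^{1/6}\rfloor$ gives the stated rate.

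Next let $\mu,\mu'$ be types for the same $n$, with $\|\mu-\mu'\|_1\le\delta\le1$. Their class assignments can be chosen to differ on at most $\delta n/2$ nodes. There is then a map $\Sigma_n(\mu)\to\Sigma_n(\mu')$ that changes at most $\delta n$ labels. It changes overlaps by $O(\delta)$, and its fibers have size at most $(er/\delta)^{\delta n}$. Lemma~\ref{lem:compare} and symmetry give $|f_n(\xi,\mu)-f_n(\xi,\mu')|\le C\sqrt\delta$. The same bound holds for $\cP$, which therefore extends continuously. \qed

\medskip
We record a consequence for maxima. For every $\beta>0$,
\[
0\le\beta^{-1}f_n(\beta^2\xi,\mu)-\frac1n\E\max_{\Sigma_n(\mu)}H\le\beta^{-1}\log r .
\]
Hence $\cE$ exists, with the error stated in Section~\ref{sec:main}, and
\begin{equation}\label{eq:ground}
\frac1n\E\max_{\Sigma_n(\mu)}H-\cE(\xi,\mu)\longrightarrow0 .
\end{equation}
The convergence is uniform over types, and over families of $\xi$ with bounded $C^1$ norm on the unit ball. By the preceding paragraph and Lemma~\ref{lem:compare}, $\cE$ is uniformly continuous in $(\xi,\mu)$ on such families.

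\subsection{Proof of Corollary~\ref{cor:vector}}
Suppose first that $P$ has finite support. Split the integral according to the at most $(n+1)^r$ types. By Gaussian concentration, the expected logarithm of the sum is within $O(\sqrt{n\log n})$ of the largest expected logarithm of a term. The function $R\mapsto\xi_0(URU^\top)$ has the form \eqref{eq:mixed}, so Theorem~\ref{thm:free} gives the formula.

For general $P$, round each spin to a finite $\delta$-net of the support. This changes the covariance by $O(\delta n)$. By Lemma~\ref{lem:compare}, it changes the free energy by $O(\delta)$, uniformly in $n$. The sequence is therefore Cauchy. \qed

\subsection{Proof of Theorem~\ref{thm:null}}
Assume first that $r<\infty$, and write $\vartheta_i=\vartheta(\omega_i)$.

\paragraph{Removing the mean.} Let $\sigma^*_c$ be the average of $\sigma_i$ over the true community $c$ with weights $\vartheta_i$, and put $y_i=\sigma_i-\sigma^*_{\phi(i)}$. Then $\sum_jM_{ij}y_j=0$ for every $i$.

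Within a community, $\E d_i$ is proportional to $\vartheta_i$ and of order $d$. Also, $\sum_i|d_i-\E d_i|=O_P(n\sqrt d)$. The weights $d_i\one\{\hat\phi(i)=c\}$ and $(\E d_i)\one\{\phi(i)=c\}$ thus differ by $o_P(nd^{3/4})$ in $\ell^1$, while their total is of order $nd$. It follows that
\[
\max_\sigma\sum_i|\hat y_i-y_i|=o_P(nd^{-1/4}).
\]
Uniformly in $\sigma$, we get
\[
\sum_{i,j}M_{ij}\hat y_i^\top\hat y_j=\sum_{i,j}M_{ij}(\hat y_i-y_i)^\top(\hat y_j-y_j)=o_P(n\sqrt d).
\]
In the noise term, Lemma~\ref{lem:noise}(a), applied to each coordinate, lets us replace $\hat y$ by $y$. Lemma~\ref{lem:noise}(b) then gives
\[
T_{n,K}=t_n+o_P(1),\qquad t_n=\frac1n\E\max_\sigma\sum_{i,j}W^{\rm G}_{ij}\,y_i^\top y_j .
\]
The last Gaussian process has covariance
\begin{equation}\label{eq:gcov}
\frac2n\sum_{i,j}v(\omega_i,\omega_j)(y_i^\top y_j)(y_i'^\top y_j')+o(n),
\end{equation}
uniformly in the two labelings. By Lemma~\ref{lem:compare}, the term $o(n)$ can be dropped.

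\paragraph{Finite feature space.} On $\Sigma_n(\mu)$ we have $y_i=J_s\sigma_i$ for $i\in I_s$, so the main term in \eqref{eq:gcov} equals $n\xi_\mu(R)$. With $y_i=J_s\sigma_i$, the same expression is a covariance on all labelings. The $s$-th block of $\nabla\xi_\mu(a)$ is
\[
4\sum_tv(s,t)\,J_s^\top J_t\,a_t\,J_t^\top J_s ,
\]
which is linear in $a$ and preserves positive semidefiniteness. Thus Assumption~\ref{ass:xi} holds, with bounds uniform in $\mu$. There are at most $(n+1)^{Lr}$ types, so Gaussian concentration and \eqref{eq:ground} give $t_n=\max_\mu\cE(\xi_\mu,\mu)+o(1)$, where $\mu$ ranges over the types of labelings of the network. By continuity, $t_n\to\mathsf T_r$.

\paragraph{General feature space.} Choose cells on which $\vartheta$ and $v$ oscillate by at most $\delta$. Collapsing the cells changes each $y_i$ by $O(\delta)$ and \eqref{eq:gcov} by $O(\delta n)$. By Lemma~\ref{lem:compare}, it changes $t_n$ by $O(\sqrt\delta)+o(1)$. The collapsed model converges by the previous step. Letting $\delta\to0$ shows that $t_n$ and the collapsed constants have a common limit $\mathsf T_r$.

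\paragraph{Unrestricted number of groups.} We use the merging argument of \citet{dt}. Given a labeling with any number of groups, send each group independently to a uniformly random label in $[r]$. This is a linear map $\sigma_i\mapsto O\sigma_i$ with $\E O^\top O=(1-1/r)I+\one\one^\top/r$. Since $\one^\top\hat y_i=0$, the merged labeling has expected score $(1-1/r)Q_m(\sigma)$. Showing the number of groups as a superscript, we have for every $m$
\begin{equation}\label{eq:merge}
(1-1/r)\,T^{(\infty)}_{n,m}\le T^{(r)}_{n,m}\le T^{(\infty)}_{n,m}.
\end{equation}
Hence $\mathsf T_r$ increases to $\mathsf T_\infty\le2\mathsf T_2$, and $T^{(\infty)}_{n,K}\to\mathsf T_\infty$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:under}}
By \eqref{eq:merge}, we may take $r=K$ and $\sigma_i=e_{\phi(i)}$. Let $N$ be the $K\times K$ matrix whose $c$-th row is $\sum_{i:\phi(i)=c}\vartheta_i\hat y_i^\top$. It is a diagonal matrix with diagonal entries of order $n$, minus a matrix of rank at most $m<K$. Thus $|N|\ge c_1n$ for a constant $c_1>0$, and
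\[
\sum_{i,j}M_{ij}\hat y_i^\top\hat y_j=\frac dn\tr(N^\top BN)\ge c_1^2\lambda_{\min}(B)\,nd .
\]
By Lemma~\ref{lem:noise}(a), the noise contributes $O_P(n\sqrt d)$ to $Q_m(\sigma)$. So $T_{n,m}\ge c_2\sqrt d-O_P(1)$ for a constant $c_2>0$. \qed

\subsection{Proof of Theorem~\ref{thm:scale}}
The scaling of a positive symmetric matrix is unique, so $\psi_i$ is constant on classes. The equation $1/\psi_i=\sum_jV_{ij}\psi_j$ shows that all $\psi_i$ are comparable, and hence of order $d^{-1/2}$. The scaled noise therefore satisfies the hypotheses of Lemma~\ref{lem:noise}. The scaled mean is constant on blocks, with entries $O(\sqrt d/n)$, so it contributes $o(1)$ to the sum for equitable $\sigma$.

Discard empty classes. Put $\pi_s=|I_s|/n$, and $\tilde v_{st}=n\psi_iV_{ij}\psi_j$ for $i\in I_s$ and $j\in I_t$. These numbers are bounded, and $\sum_t\tilde v_{st}\pi_t=1$. Define
\[
\tilde\xi(R)=2\sum_{s,t}\tilde v_{st}\langle JR_sJ^\top,JR_tJ^\top\rangle,\qquad\mu_s=\pi_s\kappa .
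\]
All equitable labelings have types within $O(1/n)$ of $\mu$. By Lemmas~\ref{lem:compare} and~\ref{lem:noise}(b) and by \eqref{eq:ground}, the statistic equals $\cE(\tilde\xi,\mu)+o_P(1)$. It now suffices to prove
\begin{equation}\label{eq:univ}
\cP_k(\beta^2\tilde\xi,\mu)=\cP_k(\beta^2\xi_\kappa,\kappa)
\end{equation}
for all $k$ and $\beta$. This gives $\cE(\tilde\xi,\mu)=\mathsf U(\kappa)$ for rational $\kappa$, and then for all $\kappa$ by continuity.

Write the blocks of $p\in\mathcal C_k(\mu)$ as $p_{\ell,s}=\pi_su_{\ell,s}$, where each $u_s=(u_{\ell,s})_\ell$ ranges over $\mathcal C_k(\kappa)$. The supremum in \eqref{eq:formula} separates over classes, so $S_\mu(p)=\sum_s\pi_sS_\kappa(u_s)$. Double stochasticity and the inequality $2\langle a,b\rangle\le|a|^2+|b|^2$ give
\[
\tilde\xi(D_\mu)=\xi_\kappa(D_\kappa),\qquad\tilde\xi(p_\ell)\le\sum_s\pi_s\,\xi_\kappa(u_{\ell,s}),
\]
with equality when all the $u_s$ coincide. The objective in \eqref{eq:formula} is therefore at least the $\pi$-average of the one-class objectives at the $u_s$, with equality when they coincide. Taking infima proves \eqref{eq:univ}. \qed

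\section{PROOF OF THE CONCAVITY THEOREM}
\label{app:concave}

\subsection{A Poincar\'e Inequality for the Gibbs Covariance}
Let $N=|\cX|\ge2$, let $a_1,\dots,a_N\in\R^{\cX}$, and let $z$ be standard Gaussian in $\R^N$. Write $\langle\cdot\rangle_z$ and $\Cov_z$ for the mean and covariance under the probability measure on $\cX$ proportional to $\exp(\sum_jz_ja_j(x))$. For $u\in\R^\cX$, put $\bar u=u-\langle u\rangle_z$.

The form $\Cov_z$ is an inner product on the quotient $\mathcal V=\R^\cX/\R\one$, and it depends smoothly on $z$. For maps $u,u':\R^N\to\mathcal V$, define
\[
(u,u')=\E\Cov_z(u(z),u'(z)),\qquad\|u\|^2=(u,u).
\]
We call a map \emph{constant} if it does not depend on $z$. Derivatives $\partial_j$ are taken with respect to $z_j$.

\begin{lemma}\label{lem:poincare}
If a smooth map $F:\R^N\to\mathcal V$ has finite norm and is orthogonal to all constant maps, then $\|F\|^2\le\sum_j\|\partial_jF\|^2$.
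\end{lemma}

\begin{proof}
\emph{Step 1: a commutator.} For fixed $u,u'\in\mathcal V$,
\[
\partial_j\Cov_z(u,u')=\langle\bar a_j\bar u\bar u'\rangle_z=\Cov_z(\bar a_j\bar u,u'),
\]
where products are pointwise on $\cX$. By Gaussian integration by parts, the formal adjoint of $\partial_j$ is
\[
\partial_j^*u=-\partial_ju+z_ju-\bar a_j\bar u .
\]
For a fixed vector $u$ we have $\partial_l\bar u=-\Cov_z(u,a_l)$. Hence, as an identity in $\mathcal V$,
\[
(\partial_l\partial_j^*-\partial_j^*\partial_l)u=\delta_{jl}u+\Cov_z(a_j,a_l)\,u+\Cov_z(u,a_l)\,a_j .
\]

\emph{Step 2: positivity.} Put $\cL=\sum_j\partial_j^*\partial_j$. Let $\varphi:\R^N\to\mathcal V$ be smooth and compactly supported, and put $u_j=\partial_j\varphi$. Since $\partial_lu_j=\partial_ju_l$, Step 1 gives
\[
\|\cL\varphi\|^2=\sum_{j,l}(\partial_l\partial_j^*u_j,u_l)=\sum_{j,l}\|\partial_j\partial_l\varphi\|^2+\sum_j\|u_j\|^2+\E\,\mathcal K(z),
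\]
where
\begin{align*}
\mathcal K(z)&=\sum_{j,l}\big[\Cov_z(a_j,a_l)\Cov_z(u_j,u_l)+\Cov_z(u_j,a_l)\Cov_z(a_j,u_l)\big]\\
&=\frac12\Big\langle\Big(\sum_j\big[\bar a_j(x)\bar u_j(x')+\bar a_j(x')\bar u_j(x)\big]\Big)^2\Big\rangle_z\ \ge0 .
\end{align*}
Here $x,x'$ are independent samples from the Gibbs measure. (In geometric terms, this is the Nakano semipositivity of the Fubini--Study metric.) Therefore
\begin{equation}\label{eq:bochner}
\|\cL\varphi\|^2\ge\sum_j\|\partial_j\varphi\|^2 .
\end{equation}

\emph{Step 3: density.} Suppose that $g$ has finite norm and is orthogonal to every such $\cL\varphi$. Then $\cL g=0$ in the sense of distributions. The operator $\cL$ is minus the Laplacian plus first order terms with smooth coefficients, so $g$ is smooth by elliptic regularity. For a smooth, compactly supported scalar function $\eta$,
\[
0=(\cL g,\eta^2g)=\sum_j\|\partial_j(\eta g)\|^2-\sum_j\|(\partial_j\eta)g\|^2 .
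\]
Take $\eta=1$ on a ball of radius $b$, with $|\nabla\eta|\le1/b$, and let $b\to\infty$. This shows that $g$ is constant. Consequently $F$ lies in the closure of the space of the maps $\cL\varphi$.

\emph{Step 4: duality.} By Step 3 and \eqref{eq:bochner},
\begin{align*}
\|F\|^2&=\sup_\varphi\big\{2(F,\cL\varphi)-\|\cL\varphi\|^2\big\}\\
&\le\sup_\varphi\sum_j\big\{2(\partial_jF,\partial_j\varphi)-\|\partial_j\varphi\|^2\big\}\le\sum_j\|\partial_jF\|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}
The case $|\cX|=1$ is trivial. The identity matrix is invariant and the free energy is continuous in $\Gamma$. It therefore suffices to consider an affine path $\Gamma(u)$ of invariant positive definite matrices. Let $a(u)=\Gamma(u)^{1/2}$, with columns $a_j(u)$, and put
\[
f(u)=\E\log\sum_{x\in\cX}\exp\big((a(u)z)_x\big).
\]
Fix $u_0$, and use the inner product $(\cdot,\cdot)$ built from $a(u_0)$. Dots denote derivatives at $u_0$. With $F(z)=\dot az$, differentiation and Gaussian integration by parts give
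\[
\ddot f=\|F\|^2+\sum_j\E\big[z_j\langle\ddot a_j\rangle_z\big]=\|F\|^2+\sum_j(\ddot a_j,a_j).
\]
With the inner product held fixed, $\sum_j(a_j(u),a_j(u))$ is a linear function of $\sum_ja_j(u)a_j(u)^\top=\Gamma(u)$. It is thus affine in $u$, so $\sum_j(\ddot a_j,a_j)=-\sum_j\|\dot a_j\|^2$. Since $\partial_jF=\dot a_j$, we obtain
\[
\ddot f=\|F\|^2-\sum_j\|\partial_jF\|^2 .
\]

It remains to check that $F$ is orthogonal to constant maps. The matrices $a(u)$, and hence $\dot a$, commute with the permutation matrices of the group. The law of $z$ is invariant under these permutations. The linear functional $c\mapsto(F,c)$ on $\R^\cX$ is therefore invariant. By transitivity it is a multiple of $\sum_xc_x$. It vanishes at $c=\one$, so it is zero. Lemma~\ref{lem:poincare} now gives $\ddot f\le0$. \qed

\end{document}
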